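# Block Evaluation Complexity of Systems of Mixed Variational-Like Inequalities with Known and Unknown Coupling Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we study how many evaluations of single blocks are needed to solve, to relative accuracy $\varepsilon$, a system of $m$ extended mixed variational-like inequalities of finite total dimension $n$. We assume that its fixed point map has blockwise Lipschitz constants with column sums at most $\Omega<1$, and put $\kappa=1/(1-\Omega)$. If the constants are known, $O(n\ln(2\kappa/\varepsilon))$ evaluations suffice, however dense the coupling is. This is optimal for deterministic methods when all blocks have dimension $d$ and $1/\varepsilon\ge\kappa\ge10^5d^2$. If only $\Omega$ is known, order $m\kappa\ln(1/\varepsilon)$ evaluations are necessary, even for scalar blocks and randomized methods. More generally, for scalar blocks, if a part $\Delta$ of each column sum is unknown, the deterministic complexity is $m(1+\Delta\kappa)\ln(1/\varepsilon)$ up to a factor $O(\ln^2 2\kappa)$. The last two statements assume $\Omega\ge2/3$, small $\varepsilon$, and $m$ at least a fixed polynomial in $\kappa$ and $\ln(1/\varepsilon)$. Only evaluations are counted, not arithmetic operations.

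## 1. Introduction

Systems of variational inequalities are commonly solved by passing to a fixed point problem and estimating the dependence of each block on every argument. The resulting maps are the matrix contractions of Perov [2]; see also [3]. Ahmad and Rahaman [1] followed this route for a system of $m$ extended nonlinear mixed variational-like inequalities. They obtained a matrix of coupling constants, retained its largest column sum $\Omega<1$, and proved the convergence of a three-step scheme. Without errors or auxiliary mappings, and with constant step sizes, their analysis gives relative accuracy $\varepsilon$ after $O(m\kappa\ln(1/\varepsilon))$ evaluations of single blocks, where $\kappa=1/(1-\Omega)$.

In finite dimension $n$, the factor $\kappa$ can be traded for a power of $n$. Huang, Khachiyan and Sikorski [4] treat Euclidean contractions with $O(n\ln(n\kappa/\varepsilon))$ evaluations of the whole map. Polynomial query bounds for the maximum norm and for all $\ell_p$ norms are due to Chen, Li and Yannakakis [5] and to Haslebacher et al. [6]. Each evaluation of the whole map costs $m$ block evaluations, so these bounds are of order at least $mn$. For minimizing a sum of convex functions, Dong et al. [7] obtained a bound nearly linear in the total number of arguments of the summands. That number is again $mn$ for dense coupling. Thus, for dense systems of scalar blocks, the best earlier bound known to us is $m\min\{m,\kappa\}$, up to logarithms.

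In this article, we show that the room for improving [1] is governed by how well the coupling constants are known. If they are known, $O(n\ln(2\kappa/\varepsilon))$ block evaluations suffice (Theorem 1), which saves a factor $m$ over the cutting plane bound of [4]. If only $\Omega$ is known, the order attained in [1] cannot be improved for large $m$ (Theorem 3). For scalar blocks and large $m$, we determine the whole transition between these cases up to a factor $O(\ln^2 2\kappa)$ (Theorem 5).

The upper bounds use the classical centre of gravity method, the standard lifting $x\mapsto(x,\|x\|^2)$, and an outer proximal point iteration. The aim of selecting one useful block for each cut is shared with [7]. Our main device is to cut the set of lifted points of large variance, rather than a set containing the solution. Theorem 3 belongs to the family of hidden chain arguments, as in [8]. The auxiliary Lemma 5 adapts the resisting oracle of Nemirovski and Yudin [9].

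## 2. Preliminaries

Throughout, $\mathscr H_i=\mathbb R^{d_i}$ is Euclidean, $\mathscr H=\prod_{i=1}^m\mathscr H_i$ and $n=\sum_i d_i$. For $p\in\mathscr H$, we write
$$|p|=(\|p_1\|,\dots,\|p_m\|),\qquad \|p\|_*=\sum_i\|p_i\|.$$
Inequalities between vectors are entrywise. For a nonnegative matrix $\Gamma$, $\|\Gamma\|$ denotes its largest column sum. We assume $0\le\Omega<1$ and $0<\varepsilon\le1/2$, and put $\kappa=1/(1-\Omega)$. The letters $c,C$ denote positive absolute constants.

**Definition 1** (see [2, 3]). The class $\mathcal S(\Gamma)$ consists of the maps $\phi:\mathscr H\to\mathscr H$ such that
$$|\phi(p)-\phi(p')|\le\Gamma|p-p'|,\qquad\forall p,p'\in\mathscr H. \tag{1}$$

If $\|\Gamma\|\le\Omega$, then $\phi$ is an $\Omega$-contraction for $\|\cdot\|_*$. We denote its fixed point by $p^*$.

**Lemma 1** (see [10]). *A closed half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

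**Lemma 2** (see [11]). *Let $\varrho$ be a pseudometric, and let finitely many pairs $(z^t,y^t)$, with $y^t\in\mathbb R$, satisfy $|y^s-y^t|\le\varrho(z^s,z^t)$. Then $z\mapsto\min_t\{y^t+\varrho(z,z^t)\}$ is $1$-Lipschitz for $\varrho$ and takes the value $y^t$ at $z^t$.*

## 3. Formulation of the Problem

The system studied in [1] is to find $p\in\mathscr H$ such that, for all $i$ and all $q_i\in\mathscr H_i$,
$$\langle h_i(p_i)-g_i(p_i)+\rho_iA_i(p),\zeta_i(q_i,h_i(p_i))\rangle\ge\rho_i\psi_i(h_i(p_i),p_i)-\rho_i\psi_i(q_i,p_i). \tag{2}$$
Its solutions are the fixed points of the map with blocks
$$\phi_i(p)=p_i-h_i(p_i)+\big[I-T_i+\rho_i\partial_{\zeta_i}\psi_i(\cdot,p_i)\big]^{-1}\big(g_i(p_i)-T_i(h_i(p_i))-\rho_iA_i(p)\big). \tag{3}$$
Estimate (44) of [1] says that $\phi\in\mathcal S(\Gamma)$, where, in the notation of that paper,
$$\gamma_{ii}=\Theta_i,\qquad\gamma_{ij}=\frac{\tau_i\rho_i\nu_{i,j}}{\alpha_i+\delta_i}\quad(j\ne i). \tag{4}$$
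Condition (33) of [1] gives $\|\Gamma\|<1$. Our upper bounds use no property of (3) other than (1).

A *block evaluation* returns $\phi_i(z)$ for an index $i$ and a point $z\in\mathscr H$, both chosen adaptively. Given $R\ge\|p^*\|_*$, an algorithm has *accuracy* $\varepsilon$ if it returns $\hat p$ with $\|\hat p-p^*\|_*\le\varepsilon R$.

To describe partial knowledge of $\Gamma$, let $0\le\Delta\le\Omega$, and let $B\ge0$ be a matrix with $\|B\|\le\Omega-\Delta$. The algorithm is given $B$, $\Delta$ and $\Omega$, and is told that $\phi$ belongs to
$$\mathcal S(B,\Delta)=\bigcup\{\mathcal S(B+E):E\ge0,\ \|E\|\le\Delta\}.$$
Two special cases should be noted.

(i) If $\Delta=0$, the coupling constants are known.

(ii) If $\Delta=\Omega$, then $B=0$ and only the contraction factor is known. The iteration $p\leftarrow\phi(p)$, started at $0$, uses $m\lceil\kappa\ln(1/\varepsilon)\rceil$ evaluations.

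All our hard instances arise from system (2) in one of the following ways.

**Example 1.** Take $g_i=h_i=I$, $\zeta_i(p,q)=p-q$ and $T_i=-\alpha I$ with $\alpha>0$.

(i) Let $f_i$ be independent of $p_i$ and $\nu_{i,j}$-Lipschitz in $p_j$, and let $0\le\beta<1$. Put $\psi_i=0$, $A_i(p)=p_i-f_i(p)$ and $\rho_i=(1+\alpha)(1-\beta)$. Then (3) becomes $\phi(p)=\beta p+(1-\beta)f(p)$.

(ii) Let $f_i:\mathscr H_i\to\mathscr H_i$ be $\beta$-Lipschitz. Let $\psi_i(\cdot,p_i)$ be the indicator function of $\{f_i(p_i)\}$, and put $A_i(p)=p_i$ and $\rho_i=1$. Then (3) becomes $\phi_i(p)=f_i(p_i)$.

As $\alpha$ and the slack in the other constants of [1] tend to zero, the matrix (4) tends to $\beta I+(1-\beta)(\nu_{i,j})$ in case (i), with $\nu_{i,i}=0$, and to $\beta I$ in case (ii). If the limit has column sums less than one, these systems satisfy the hypotheses of [1, Theorem 2] with one exception, the strong monotonicity of $T_i$. That hypothesis is not used in the proof in [1], and for scalar blocks it contradicts the relaxed Lipschitz condition on $T_i$. We therefore omit it. In both cases, evaluating the data of the $i$th inequality reveals only one value of $f_i$.

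## 4. Iterative Schemes and Complexity Analysis

We first suppose that $\phi\in\mathcal S(\Gamma)$, with $\Gamma$ known and $\|\Gamma\|\le\Omega$. Evaluate every block at $0$, and put $r=\|\phi(0)\|_*$. If $r=0$, then $p^*=0$. Otherwise, define
$$\omega=\frac{1+\Omega}2,\qquad b=|\phi(0)|+\frac rm\mathbf 1,\qquad v=\sum_{k\ge0}(\Gamma/\omega)^kb,\qquad V=\sum_jv_j.$$
Since $v=b+\Gamma v/\omega$ and $|p^*|\le b+\Gamma|p^*|$, we have
$$v>0,\qquad \Gamma v\le\omega v,\qquad |p^*|\le v,\qquad V\le\frac{2r}{1-\Omega/\omega}\le4\kappa r. \tag{5}$$
Moreover, $|p|\le v$ implies $|\phi(p)|\le b+\Gamma v\le v$.

Put $x_j=p_j/v_j$, $F_i(x)=\phi_i(p)/v_i$ and $a_{ij}=\gamma_{ij}v_j/v_i$. Then $F$ maps the product of the unit balls into itself, and its fixed point $x^*$ lies in this product. Also $\sum_ja_{ij}\le\omega<1$, so the Cauchy–Schwarz inequality gives
$$\|x_i^*-F_i(z)\|^2\le\sum_ja_{ij}\|x_j^*-z_j\|^2. \tag{6}$$

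Consider the convex body
$$W=\{w=(x,t)\in\mathbb R^{n+m}:\|x_j\|^2\le t_j\le1\text{ for all }j\}.$$
On $W$, define
$$s_j(w)=t_j-\|x_j\|^2,\qquad S(w)=\sum_j\frac{v_j}Vs_j(w),\qquad D_j(w,y)=s_j(w)+\|x_j-y\|^2.$$
The functions $s_j$ and $S$ are concave and nonnegative. The function $D_j(w,y)=t_j-2\langle x_j,y\rangle+\|y\|^2$ is affine in $w$, and it lies in $[0,4]$ when $\|y\|\le1$.

**Iterative Algorithm 1.** Put
$$\eta=\frac{\varepsilon^2}{512\kappa^2},\qquad N=\Big\lceil7(n+m)\ln\frac{16\kappa}\varepsilon\Big\rceil,\qquad K_0=\{w\in W:S(w)\ge\eta\}.$$
For $k=1,\dots,N$, perform the following steps.

(i) Let $w^k=(z,t)$ be the centroid of $K_{k-1}$, and choose $i$ maximizing $s_i(w^k)$.

(ii) Evaluate $y=F_i(z)$, and put $\ell_k(w)=D_i(w,y)-\sum_ja_{ij}D_j(w,z_j)$.

(iii) Put $K_k=\{w\in K_{k-1}:\ell_k(w)\le\ell_k(w^k)\}$.

Finally, let $\hat w=(\hat x,\hat t)$ be the point of least Euclidean norm in
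$$P=\{w\in W:\ell_k(w)\le0\text{ for }k=1,\dots,N\},$$
and return $\hat p_j=v_j\hat x_j$.

**Theorem 1.** *Let $\|\Gamma\|\le\Omega$ and $\phi\in\mathcal S(\Gamma)$. Algorithm 1 makes at most $m+\lceil7(n+m)\ln(16\kappa/\varepsilon)\rceil$ block evaluations, and*
$$\|\hat p-p^*\|_*\le\tfrac\varepsilon2\|\phi(0)\|_*\le\varepsilon\|p^*\|_*.$$
*The output and all evaluation points lie in $\{p:|p|\le v\}$.*

*Proof.* By (6), the point $w^*=(x^*,(\|x_j^*\|^2)_j)$ belongs to $P$. In particular, $P$ is nonempty. The set $K_0$ is a convex body, because $S$ is concave and $S(0,\mathbf 1)=1>\eta$.

At step $k$, we have $s_i(w^k)\ge S(w^k)\ge\eta$. By the choice of $i$,
$$\ell_k(w^k)\ge s_i(w^k)-\sum_ja_{ij}s_j(w^k)\ge(1-\omega)\eta=\frac\eta{2\kappa}. \tag{7}$$
Since $\ell_k(w^*)\le0$, the affine function $\ell_k$ is not constant. Hence every $K_k$ is a convex body, and Lemma 1 gives
$$\operatorname{vol}K_N\le(1-1/e)^N\operatorname{vol}W. \tag{8}$$

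We claim that $S<2\eta$ on $P$. Suppose that $\bar w\in P$ and $S(\bar w)\ge2\eta$. Put $\theta=\eta/(8\kappa)$, and let $w\in(1-\theta)\bar w+\theta W$. By concavity, $S(w)\ge2(1-\theta)\eta\ge\eta$. Since $\ell_k\le4$ on $W$, (7) gives $\ell_k(w)\le4\theta\le\ell_k(w^k)$ for every $k$. Thus $w\in K_N$, and
$$\operatorname{vol}K_N\ge\theta^{n+m}\operatorname{vol}W\ge\Big(\frac{\varepsilon}{16\kappa}\Big)^{3(n+m)}\operatorname{vol}W.$$
This contradicts (8), because $7\ln(e/(e-1))>3$. The claim follows.

The midpoint of $\hat w$ and $w^*$ belongs to $P$, and at this point $s_j\ge\|\hat x_j-x_j^*\|^2/4$. Consequently, $\sum_j(v_j/V)\|\hat x_j-x_j^*\|^2<8\eta$. By (5) and the Cauchy–Schwarz inequality,
$$\|\hat p-p^*\|_*\le V\sqrt{8\eta}\le\varepsilon r/2.$$
Finally, $r\le(1+\Omega)\|p^*\|_*$, and the last assertion holds because all $w^k$ and $\hat w$ lie in $W$. □

We now allow $\Delta>0$, for scalar blocks. The answers then need not be consistent with the known matrix $B$. The next lemma corrects them as they arrive, with no accumulation of error and no knowledge of the size of the inconsistency.

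**Lemma 3.** *Let $\varrho$ be a pseudometric, put $\varrho_{st}=\varrho(z^s,z^t)$, and let $e\ge0$. Suppose that real numbers $y^t$ satisfy $|y^s-y^t|\le\varrho_{st}+e$. Define $\tilde y^1=y^1$, and let $\tilde y^t$ be the point nearest to $y^t$ in*
$$\bigcap_{s<t}[\tilde y^s-\varrho_{st},\ \tilde y^s+\varrho_{st}].$$
*Then these intersections are nonempty, $|\tilde y^s-\tilde y^t|\le\varrho_{st}$, and $|\tilde y^t-y^t|\le e$.*

*Proof.* By induction and the triangle inequality, the intervals intersect pairwise. This gives the first two assertions.

Suppose that $\tilde y^t<y^t$. Then $\tilde y^t=\tilde y^s+\varrho_{st}$ for some $s<t$; choose the least such $s$. If $\tilde y^s<y^s$, then $\tilde y^s=\tilde y^u+\varrho_{us}$ for some $u<s$, and
$$\tilde y^t=\tilde y^u+\varrho_{us}+\varrho_{st}\ge\tilde y^u+\varrho_{ut}\ge\tilde y^t.$$
This contradicts the choice of $s$. Hence $\tilde y^s\ge y^s$, and $\tilde y^t\ge y^s+\varrho_{st}\ge y^t-e$. The case $\tilde y^t>y^t$ is symmetric. □

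**Lemma 4.** *Let all $d_i=1$ and $0<\theta\le1$. Let $\phi\in\mathcal S(B,\Delta)$, where $\|B\|\le1-\theta$ and $\Delta\le\theta/32$. From any $z\in\mathscr H$, one can find, with $O(m\ln(2/\theta))$ block evaluations, a point $\hat p$ such that*
$$\|\phi(\hat p)-\hat p\|_*\le\tfrac12\|\phi(z)-z\|_*.$$

*Proof.* After a translation, we may assume $z=0$ and $r=\|\phi(0)\|_*>0$. Let $\phi\in\mathcal S(B+E)$ with $\|E\|\le\Delta$.

Run Algorithm 1 with the matrix $B$, with $1-\theta$ in place of $\Omega$, and with $\varepsilon=1/4$. Correct the successive answers of block $i$ as in Lemma 3, for the pseudometric $\varrho_i(p,p')=(B|p-p'|)_i$. The first answers, at $0$, are unchanged. By Lemma 2, the corrected answers are at every stage values of some member of $\mathcal S(B)$, so the run is well defined.

Append a corrected evaluation of every block at the output $\hat p$, and let $\tilde\phi\in\mathcal S(B)$ interpolate all the corrected answers. The run coincides with the run on $\tilde\phi$. By Theorem 1, $\hat p$ is within $r/8$ of the fixed point of $\tilde\phi$, so
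$$\|\tilde\phi(\hat p)-\hat p\|_*\le r/4.$$

All points used satisfy $|p|\le v$. Hence Lemma 3 applies to block $i$ with $e=2(Ev)_i$, and (5) gives
$$\|\phi(\hat p)-\tilde\phi(\hat p)\|_*\le2\Delta V\le8\Delta r/\theta\le r/4.$$
Adding the two estimates proves the lemma. □

**Theorem 2.** *Let all $d_i=1$, $0\le\Delta\le\Omega$ and $\|B\|\le\Omega-\Delta$. A deterministic algorithm attains accuracy $\varepsilon$ on $\mathcal S(B,\Delta)$ with at most*
$$C\,m(1+\Delta\kappa)\ln^2(2\kappa)\ln(1/\varepsilon)$$
*block evaluations.*

*Proof.* Put $\theta=1/\kappa+32\Delta$, so that $\theta\kappa=1+32\Delta\kappa$. If $\theta\ge1/2$, then $\kappa\le2\theta\kappa$, and the iteration $p\leftarrow\phi(p)$ suffices.

Suppose that $\theta<1/2$. For a given $z$, consider
$$\phi^z(p)=(1-\theta)\phi(p)+\theta z.$$
This map belongs to $\mathcal S((1-\theta)B,\Delta)$ and is a $(1-\theta)$-contraction. Its fixed point $u$ satisfies
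$$\|u-p^*\|_*\le(1-\theta)\Omega\|u-p^*\|_*+\theta\|z-p^*\|_*.$$
Since $1-(1-\theta)\Omega\ge\theta+1/(2\kappa)$ and $\theta\kappa\ge1$, we obtain
$$\|u-p^*\|_*\le\Big(1-\frac1{3\theta\kappa}\Big)\|z-p^*\|_*. \tag{9}$$

We have $\|\phi^z(z)-z\|_*\le2\|z-p^*\|_*$. Apply Lemma 4 to $\phi^z$ successively $\lceil\log_2(12\kappa)\rceil$ times, starting from $z$. The resulting point $z^+$ satisfies
$$\|z^+-u\|_*\le\frac1\theta\|\phi^z(z^+)-z^+\|_*\le\frac{\|z-p^*\|_*}{6\theta\kappa}.$$
By (9), the passage from $z$ to $z^+$ multiplies the error by at most $1-1/(6\theta\kappa)$. It costs $O(m\ln^22\kappa)$ evaluations. Starting from $0$, it is enough to repeat it $\lceil6\theta\kappa\ln(1/\varepsilon)\rceil$ times. □

## 5. Lower Bounds

The next theorem shows that the gain in Theorem 1 disappears even if the algorithm knows the entire system except for the numbering of its blocks.

**Theorem 3.** *Let all $d_i=1$ and $\Omega\ge1/2$. Let $K$ be a positive integer, and let $m\ge40\kappa K^3$. There is a finite family of maps $f\in\mathcal S(0,\Omega)$ with the following properties.*

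*(i) The maps differ only in the numbering of the blocks, each $f_i$ is independent of $p_i$, and the fixed points have a common norm $R>0$.*

*(ii) On a uniformly chosen member, every randomized algorithm making at most $mK/24$ block evaluations has error greater than $\frac12\Omega^{2K}R$ with probability greater than $1/2$.*

*Proof.* Put
$$L=2K,\qquad a=\Omega^2,\qquad\eta=\frac{\Omega-a}{2L},\qquad b_k=a+\eta\sum_{l=k+2}^La^{l-k}.$$
For a sequence $\pi=(\pi_1,\dots,\pi_L)$ of distinct indices, let $P_k=\{\pi_1,\dots,\pi_k\}$. Define $f_{\pi_1}=1$, $f_i=0$ for $i\notin P_L$, and
$$f_{\pi_{k+1}}(p)=\max\Big\{0,\ b_kp_{\pi_k}-\eta\sum_{j\notin P_{k+1}}|p_j|\Big\},\qquad1\le k<L. \tag{10}$$
Each column of the matrix of Lipschitz constants contains at most one entry $b_k\le a+\eta L$ and at most $L$ entries $\eta$. Its sum is therefore at most $\Omega$. By substitution, the fixed point is $p^*_{\pi_k}=a^{k-1}$, with all other coordinates zero. This proves (i).

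Let $U_u(z)$ be the set of the $u$ indices with the largest $|z_j|$, ties being broken by index. Put $u=L+\lceil1/\eta\rceil$. Since $1/\eta\le4L\kappa$ and $\kappa\ge2$, we have $u\le5L\kappa$. If $f_{\pi_{k+1}}(z)\ne0$, then $z_{\pi_k}>0$, and fewer than $1/\eta$ indices outside $P_{k+1}$ satisfy $|z_j|\ge z_{\pi_k}$. Hence
$$f_{\pi_{k+1}}(z)\ne0\ \Longrightarrow\ \pi_k\in U_u(z). \tag{11}$$

Fix the random choices of the algorithm, let $\pi$ be uniform, and let $N\le mK/24$ bound the number of evaluations. We run the algorithm against a simulated oracle. This oracle keeps a counter $k$, initially $0$, and a set $X$, initially empty. It treats a query $(i,z)$ as follows.

- If $i\in P_k$, it answers $f_i(z)$.
- If $k<L$ and $i=\pi_{k+1}$, it answers $f_i(z)$, increases $k$ by one, and empties $X$.
- Otherwise, it answers $0$ and adds $i$ to $X$. If now $|X|\ge m/4$ and $k<L$, it increases $k$ by one and empties $X$.

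Regard $\pi_1,\dots,\pi_k$ as part of the history. By (10), the answers depend only on this disclosed part of $\pi$. Given the history, and if $k<L$, the sequence $\pi$ is uniform among the extensions of $(\pi_1,\dots,\pi_k)$ with $\pi_{k+1}\notin X$. Since $m\ge8L$ and $|X|<m/4$, this last condition retains at least $5/7$ of all extensions. Thus, conditionally on the history, for any indices $i,j$ and any $l>k$,
$$\Pr(\pi_l=j)\le\frac2m,\qquad\Pr(\pi_l=j,\ \pi_{l+1}=i)\le\frac2{m^2}. \tag{12}$$

We exclude three events in the simulated run, using $m\ge5\kappa L^3$.

*(a) Some answer is incorrect.* By (11), this requires $i=\pi_{l+1}$ and $\pi_l\in U_u(z)$ for some $l>k$. By (12), the probability is at most $2NLu/m^2\le1/24$.

*(b) The final counter exceeds $K$.* By (12), the expected number of increases under the second rule is at most $2N/m$. The third rule produces at most $4N/m$ increases. By Markov's inequality, the probability is at most $6N/(mK)\le1/4$.

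*(c) For the output $\hat p$ and the final counter $k$, some $\pi_l$ with $l>k$ lies in $U_{2L}(\hat p)$.* By (12), the probability is at most $4L^2/m\le1/5$.

These probabilities sum to less than $1/2$. Outside the three events, the simulated run is the true run, and no $\pi_l$ with $l>K$ lies in $U_{2L}(\hat p)$. Put $t=\max_{l>K}|\hat p_{\pi_l}|$. At least $L$ indices of $U_{2L}(\hat p)$ lie outside $P_L$, and each of them has $|\hat p_j|\ge t$ and $p_j^*=0$. Therefore
$$\|\hat p-p^*\|_*\ge Lt+\sum_{l=K+1}^{L}(a^{l-1}-t)\ge\frac{a^K}{1+a^K}R>\tfrac12\Omega^{2K}R.$$
Averaging over the random choices of the algorithm proves (ii). □

To show that Theorem 1 is optimal, we need a lower bound for one block.

**Lemma 5.** *Suppose that $d=1$ and $\Omega\ge1/4$, or that $\kappa\ge10^5d^2$. Queries to a map $\mathbb R^d\to\mathbb R^d$ can be answered so that, after any number $k$ of queries, the answers are consistent with two $\Omega$-contractions whose fixed points have norm at most $2\sqrt d$ and are at distance at least $16^{-k/d-2}\sqrt d$.*

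*Proof.* First let $d=1$. We maintain a $1/4$-Lipschitz function $f$ and an interval $I=[a-r,a+r]$ on which $f=a$. Initially, $f=0$ and $I=[-1,1]$.

For a query $z\in I$, choose $a'=a\pm r/8$ with $|z-a'|\ge r/8$. Redefine $f$ to equal $a'$ on $[a-r/2,a+r/2]$, and interpolate linearly to the endpoints of $I$. Replace $I$ by $[a'-r/16,a'+r/16]$, which does not contain $z$. Every query is answered by the current $f$, and its value is never changed afterwards. After $k$ queries, $r\ge16^{-k}$, and the two possible next modifications give the required maps.

For general $d$, put $r_l=16^{-l}$, $\mu=1/(64d)$, $\vartheta=1/(32d)$ and $\lambda=\vartheta/35$. Each level $l=0,\dots,M$ will have a sign vector $\sigma^l\in\{\pm1\}^d$ and a permutation $k_l$ of $\{1,\dots,d\}$. Put $a^0=0$ and $a^{l+1}=a^l+r_l\sigma^l$, and define the pieces
$$\Psi_{l,j}(x)=\frac\mu2\|x-a^l\|^2+r_l|x_j-a_j^{l+1}|-\Big(\frac12+\vartheta k_l(j)\Big)r_l^2.$$
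Let $\Psi_l=\max_j\Psi_{l,j}$, $\Psi=\max_l\Psi_l$ and $f=(I+\lambda\partial\Psi)^{-1}$. Since $\Psi$ is $\mu$-strongly convex, $f$ has Lipschitz constant $(1+\lambda\mu)^{-1}\le1-10^{-5}d^{-2}\le\Omega$. Its fixed point is the minimizer of $\Psi$.

Let $l<l'$ and $t=\|x-a^{l+1}\|_\infty$. The quadratic parts of $\Psi_l$ and $\Psi_{l'}$ differ by at most $r_l(t+r_l)/32$. The term $\vartheta k_l(j)r_l^2$ is at most $r_l^2/32$. The nonquadratic part of $\Psi_{l'}$ has absolute value at most $r_l(t+r_l)/16$. Hence
$$\big|\Psi_l(x)-\Psi_{l'}(x)-r_lt+r_l^2/2\big|\le r_l(t+r_l)/8,$$
and so
$$t\ge\tfrac34r_l\Rightarrow\Psi_l(x)>\Psi_{l'}(x),\qquad t\le\tfrac14r_l\Rightarrow\Psi_l(x)<\Psi_{l'}(x). \tag{13}$$

Fix level $0$ in advance. The queries numbered $(l-1)d+1,\dots,ld$ fix level $l$, one piece at a time. Given such a query $z$, choose $j$ maximizing $|z_j-a_j^l|$ among the coordinates not yet used at this level. Give $k_l(j)$ the least unused value, and choose $\sigma_j^l$ so that
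$$|z_j-a_j^{l+1}|=|z_j-a_j^l|+r_l.$$
Answer with the resolvent of the maximum of the pieces fixed so far.

We check that this answer equals $x=f(z)$ for every completion of the construction. It suffices to show that no unfixed piece is active at $x$. Suppose that one is. Its level is at least $l$, so (13) gives $\|x-a^l\|_\infty<\frac34r_{l-1}$. For $h\le l-2$, it follows that $\|x-a^{h+1}\|_\infty\le r_h/8$, so level $h$ is inactive. The subgradients of all remaining pieces have maximum norm at most $(1+2\mu)r_{l-1}\le17r_l$. Since $z-x\in\lambda\partial\Psi(x)$, we obtain
$$\|x-z\|_\infty<\vartheta r_l/2.$$
By the choice of $j$, the piece $\Psi_{l,j}$ therefore exceeds every unfixed piece of level $l$ at $x$. Also $\|x-a^{l+1}\|_\infty\ge\frac34r_l$, so all higher levels are inactive by (13). This is a contradiction.

After $k$ queries, put $M=\lceil k/d\rceil+1$, complete the levels below $M$, and take $\sigma^M=\pm(1,\dots,1)$. Let $x^*$ minimize $\Psi_M$. Comparing $\Psi_M(x^*)$ with $\Psi_M(a^{M+1})$ gives $\|x^*-a^{M+1}\|_\infty\le r_M/2$. For $l<M$, it follows that $\|x^*-a^{l+1}\|_\infty\le r_l/8$. By (13), $\Psi(x^*)=\Psi_M(x^*)$, so $x^*$ minimizes $\Psi$. The two minimizers have maximum norm at most $2$, and they differ by at least $r_M\ge16^{-k/d-2}$ in every coordinate. □

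**Theorem 4.** *Let all $d_i=d$, where $d$ and $\Omega$ are as in Lemma 5. A deterministic algorithm of accuracy $\varepsilon$ on $\mathcal S(\Omega I)$ needs at least*
$$n\log_{16}\frac1{1024\,\varepsilon}$$
*block evaluations. In particular, if $1/\varepsilon\ge\kappa\ge10^5d^2$, the bound in Theorem 1 has the optimal order $n\ln(1/\varepsilon)$.*

*Proof.* Take $\phi_i(p)=f_i(p_i)$ and $R=2m\sqrt d$, and use Lemma 5 separately in each block. Suppose that block $i$ receives $k_i$ queries, with $\sum_ik_i\le N$. By convexity, two systems consistent with all the answers have fixed points at distance at least
$$\sqrt d\sum_i16^{-k_i/d-2}\ge m\sqrt d\,16^{-N/n-2}=\frac R{512}\,16^{-N/n}.$$
This distance cannot exceed $2\varepsilon R$. □

For scalar blocks, let $N(m,\Omega,\Delta,\varepsilon)$ be the least number of block evaluations that guarantees accuracy $\varepsilon$ on $\mathcal S(B,\Delta)$ deterministically, for the worst $B$ with $\|B\|\le\Omega-\Delta$.

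**Theorem 5.** *Let $2/3\le\Omega<1$, $0\le\Delta\le\Omega$, $\varepsilon\le2^{-11}$ and $m\ge5(1+\Delta\kappa)^4\ln^3(1/\varepsilon)$. Then*
$$c\,m(1+\Delta\kappa)\ln\frac1\varepsilon\ \le\ N(m,\Omega,\Delta,\varepsilon)\ \le\ C\,m(1+\Delta\kappa)\ln^2(2\kappa)\ln\frac1\varepsilon.$$
*If $\Delta\kappa\ge1$, the lower bound also holds for randomized algorithms with success probability at least $1/2$. For $\Delta=\Omega$, the exact order is $m\kappa\ln(1/\varepsilon)$.*

*Proof.* The upper bound is Theorem 2. For the lower bound, put $\beta=\Omega-\Delta$ and $B=\beta I$.

If $\Delta\kappa<1$, then $\beta>2\Omega-1\ge1/3$. Theorem 4, with $d=1$ and $\beta$ in place of $\Omega$, gives the assertion.

If $\Delta\kappa\ge1$, put
$$\Omega'=\frac{\Delta\kappa}{1+\Delta\kappa}\ge\frac12,\qquad K=\Big\lfloor\frac{\Delta\kappa}2\ln\frac1{2\varepsilon}\Big\rfloor.$$
Then $1/(1-\Omega')=1+\Delta\kappa$ and $m\ge40(1+\Delta\kappa)K^3$. Let $f$ range over the family of Theorem 3 for $\Omega'$. Since $(1-\beta)\Omega'=\Delta$, the map
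$$\phi(p)=\beta p+(1-\beta)f(p)$$
belongs to $\mathcal S(B,\Delta)$. It has the same fixed point as $f$, and a block evaluation of $\phi$ is equivalent to one of $f$. Moreover,
$$(\Omega')^{2K}\ge e^{-2K/(\Delta\kappa)}\ge2\varepsilon.$$
By Theorem 3, more than $mK/24\ge c\,m(1+\Delta\kappa)\ln(1/\varepsilon)$ evaluations are necessary.

Finally, for $\Delta=\Omega$ we have $1+\Delta\kappa=\kappa$, and the iteration $p\leftarrow\phi(p)$ attains the lower bound up to a constant. □

## 6. Conclusion

In this work, we have measured how far the iterative method of [1] can be improved. For large systems in which only $\Omega$ is known, its order $m\kappa\ln(1/\varepsilon)$ is optimal. When the individual coupling constants are known, each block needs on average only $O((n/m)\ln(2\kappa/\varepsilon))$ evaluations. For large systems of scalar blocks, the cost per block stays polylogarithmic in $\kappa$ while the unknown part of each column sum is $O(1-\Omega)$. Beyond that point it grows linearly in the unknown part, up to logarithms.

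We have not determined whether the factor $\ln^2(2\kappa)$ in Theorem 2 is needed, whether that theorem extends to blocks of higher dimension, or what the complexity with unknown constants is for smaller $m$. Algorithm 1 uses exact centroids, and we make no claim about its running time.
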